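# A Dimension-Free Transfer of Log-Sobolev Inequalities from Log-Concave Measures to Geometric Markov Chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cut the support of a log-concave measure into finitely many convex cells, and consider a reversible walk between neighboring cells whose stationary probabilities are the cell masses. We prove that the walk inherits the log-Sobolev and Poincaré inequalities of the measure. The comparison involves only absolute constants, a time scale computed one cell at a time, and an additive term for the size of the cells. The last term is absent for strongly log-concave measures and for triangulated polytopes with the uniform measure.

For every alcoved polytope of type A we prove a converse, which determines the inverse log-Sobolev constant and the relaxation time up to absolute factors and an additive $O(n^3)$. This lets us settle Montenegro and Son's problem on geometric Markov chains. The bounds they proposed hold for grids and linear extensions, but fail for a triangulated parallelepiped.

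## 1. INTRODUCTION

The states of a Markov chain can sometimes be pictured as the cells of a convex body, with transitions across shared walls. Karzanov and Khachiyan [16] and Dyer and Frieze [9] used this picture to turn an isoperimetric inequality for the body into a lower bound $\Phi_g$ on conductance. Montenegro and Son [22] extended the method to small sets, obtaining mixing time $\tau=O(1/\Phi_g^2)$ and log-Sobolev constant $\rho=\Omega(\Phi_g^2)$.

In both of their examples the mixing bound is too large by about a factor of the dimension. Conductance counts the walls in a cut, but takes no account of their pointing in different directions. Their Problem 1 asks whether the geometric theorem can be strengthened, and in particular whether

$$\rho=\Omega(\Phi_g^2/p)\qquad\text{and}\qquad \tau=O\big(p\log(1/p)/\Phi_g^2\big),\tag{1}$$

where $p$ is the probability of crossing a given wall. Their questions about matroids have since been answered [14], and that theory now extends to all matroids [7]. We supply a general theorem on the geometric side.

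Our main result, Theorem 3.1, concerns any finite convex partition of any log-concave measure $\mu$. It gives

$$1/\rho\le 9\,\Gamma\,\big(C_{LS}(\mu)+4h^2\big),$$

and a similar bound for the spectral gap. Here $C_{LS}(\mu)$ is the constant in the continuous log-Sobolev inequality. The time scale $\Gamma$ and the length $h$ are maxima of quantities attached to single cells. When a cell has no obtuse angles between its walls, its contribution to $\Gamma$ is a maximum over the walls rather than a sum. This is where the factor of the dimension is saved. The term $h$ can be removed if $\mu$ is strongly log-concave, with the Bakry–Émery bound in place of $C_{LS}$, or if $\mu$ is uniform and the cells form a triangulation. The cells need not be small, and the density need not be nearly constant on them.

Our second result, Theorem 4.1, shows that the comparison is tight on every alcoved polytope of type A, apart from an additive $O(n^3)$. One such polytope disproves both parts of (1). So the diameter, on which $\Phi_g$ is based, cannot deliver the hoped-for bound in general, and the log-Sobolev constant of the body takes its place.

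The earlier results we know of need additional structure or have constants that depend on the dimension. Frieze and Kannan [13] proved log-Sobolev inequalities for walks on fine cubic grids. The discrete Sobolev inequalities of finite volume theory [3] depend on the dimension and on the regularity of the mesh. The Alexandrov–Fenchel inequality gives spectral gaps for particular weights on the facets of a polytope [23]. Montenegro [21] recovered the missing factor for the grid, up to logarithms, by a finer form of isoperimetry. For linear extensions the worst-case mixing time is due to Wilson [25], and a recent entropy factorization of Wang [24] can be used to obtain the worst-case order of $\rho$. Both arguments rely on the order structure.

The proof has two ingredients. For a log-concave measure, the gradient in the log-Sobolev inequality may be smoothed by a Gaussian before it is squared. The resulting inequality makes sense for step functions, whose gradients live on the walls. We then bound the contribution of a wall by transporting it into its cell.

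Section 2 collects the results we quote. Section 3 proves the transfer theorem and applies it, and Section 4 treats alcoved polytopes. Section 5 lists remaining questions. Two approximation arguments are given in the Appendix.

## 2. PRELIMINARIES

Consider a reversible chain on a finite set $V$ with at least two states. Write $\pi$ for its stationary distribution, $\pi_0=\min_v\pi(v)$, and $q_{uv}=\pi(u)p_{uv}$. With $\mathrm{Ent}(g)=\mathbb E g\log g-\mathbb Eg\log\mathbb Eg$, put

$$\mathcal E(f,f)=\frac12\sum_{u,v}q_{uv}(f_u-f_v)^2,\qquad \lambda=\inf_f\frac{\mathcal E(f,f)}{\mathrm{Var}_\pi(f)},\qquad \rho=\inf_f\frac{\mathcal E(f,f)}{\mathrm{Ent}_\pi(f^2)}.$$

We have $\rho\le\lambda/2$. For a lazy chain, the total variation mixing time satisfies $\tau=\Omega(1/\lambda-1)$ and $\tau=O(\rho^{-1}\log\log(e/\pi_0))$ [8].

Suppose a convex body is cut into cells of equal volume and each wall is crossed with probability $p$. Fix a norm, and let $D$ be the diameter of the body in that norm. For each wall, multiply its area by the dual norm of its Euclidean unit normal and divide by the volume of a cell. If $A$ is the largest such ratio, the conductance bound of [9, 22] is

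$$\Phi_g=2p/(AD).$$

Throughout, $\mu$ is a probability measure on $\mathbb R^n$, $n\ge2$. Its density is $w=e^{-U}$ on an open convex set $K$ and zero elsewhere, and $U(x)-\alpha|x|^2/2$ is convex for some $\alpha\ge0$. Thus $\mu$ is *log-concave*, and it is *$\alpha$-strongly log-concave* if $\alpha>0$. Let $C_P(\mu)$ and $C_{LS}(\mu)$ be the best constants in

$$\mathrm{Var}_\mu(\varphi)\le C_P\int|\nabla\varphi|^2d\mu,\qquad \mathrm{Ent}_\mu(\varphi^2)\le2C_{LS}\int|\nabla\varphi|^2d\mu .$$

For the uniform measure we write $C_P(K)$ and $C_{LS}(K)$. Matrix norms are operator norms.

The following facts are standard [2]. We have $\|\mathrm{Cov}\,\mu\|\le C_P\le C_{LS}\le1/\alpha$. Taking the image under an $L$-Lipschitz map multiplies $C_{LS}$ by at most $L^2$. We also use the bound [15, Theorem 4.1]

$$\mathrm{diam}\,K\le2(n+1)\|\mathrm{Cov}\,K\|^{1/2}\tag{2}$$

for the Euclidean diameter of a convex body. Let $\gamma_t$ be the density of $N(0,tI)$.

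**THEOREM 2.1 (CHEN, CHEWI, SALIM & WIBISONO [6]).** *Let $X\sim\mu$, and let $Y$ be $X$ plus an independent $N(0,tI)$ vector. For bounded $g\ge0$ and bounded $\varphi$,*

$$\mathrm{Ent}\big(\mathbb E[g(X)|Y]\big)\le\frac{C_{LS}}{C_{LS}+t}\,\mathrm{Ent}_\mu(g),\qquad \mathrm{Var}\big(\mathbb E[\varphi(X)|Y]\big)\le\frac{C_P}{C_P+t}\,\mathrm{Var}_\mu(\varphi).$$

This is the forward step in their analysis of the proximal sampler. It follows by differentiating along the heat flow, since convolution with $\gamma_t$ adds at most $t$ to either constant.

**THEOREM 2.2 (FRADELIZI [12]).** *An integrable log-concave function $m$ on $\mathbb R$ with barycenter $d$ satisfies $\sup m\le e\,m(d)$.*

**THEOREM 2.3 (BRENIER, McCANN; see [19]).** *Let $w_0,w_1$ be probability densities on a Euclidean space with finite second moments. Their quadratic Wasserstein distance $W_2$ is attained by a map $S$ which is the gradient of a convex function. At $w_0$-almost every point, $S$ has a positive definite Alexandrov derivative and $w_0(x)=w_1(Sx)\det\nabla S(x)$.*

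The next two theorems are used only in the applications. The second is the Kannan–Lovász–Simonovits conjecture, recently proved by Bizeul, Klartag and Lehec [4] and by Song and Zhang. We need it only to restate bounds in terms of covariances.

**THEOREM 2.4 (E. MILMAN [20]).** *Suppose $\mu$ is log-concave and $\int e^{t\varphi}d\mu\le e^{bt^2}$ for all $t\geq0$ and all 1-Lipschitz $\varphi$ of mean zero. Then $C_{LS}(\mu)=O(b)$.*

**THEOREM 2.5 (KLS).** *Every log-concave $\mu$ satisfies $C_P(\mu)=O(\|\mathrm{Cov}\,\mu\|)$.*

All implied constants in this paper are absolute.

## 3. CONVEXITY AND LOG-SOBOLEV CONSTANTS ON CONVEX PARTITIONS

### 3.1 The Transfer Theorem

**DEFINITION 3.1.** A *convex partition* of $\mu$ is a finite family of *cells* $P_v$, $v\in V$, each the intersection of $K$ with a closed convex polyhedron. The cells cover $K$ and have nonempty, pairwise disjoint interiors. We write $u\sim v$ if the *wall* $F_{uv}=P_u\cap P_v$ has dimension $n-1$. For such a pair:

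- $\mathbf n_{uv}$ is the unit normal to the wall pointing out of $P_u$;
- $\sigma_{uv}$ is surface measure on the wall weighted by $w$, and $s_{uv}$ is its total mass;
- $d_{uv}$ is the distance from the barycenter of $\mu|_{P_u}$ to the hyperplane of the wall;
- $h_{uv}$ is the $W_2$ distance between the wall and the parallel section of $P_u$ through that barycenter, each carrying the probability measure proportional to $w$.

Put $h=\max h_{uv}$.

**DEFINITION 3.2.** A *geometric chain* on the partition is a reversible chain with $\pi(v)=\mu(P_v)$ and with $q_{uv}>0$ whenever $u\sim v$. Its *time scale* $\Gamma$ is the least number such that, for every $u$ and all $a_v\ge0$,

$$\Big|\sum_{v\sim u}a_v\mathbf n_{uv}\Big|^2\le\Gamma\sum_{v\sim u}\frac{q_{uv}d_{uv}}{s_{uv}}\,a_v^2.\tag{3}$$

In every case

$$\Gamma\le\max_u\Big\|\sum_{v\sim u}\frac{s_{uv}}{q_{uv}d_{uv}}\,\mathbf n_{uv}\mathbf n_{uv}^T\Big\|.\tag{4}$$

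Call a cell *non-obtuse* if the normals of its distinct walls have nonpositive inner products. If all cells are non-obtuse, the cross terms on the left of (3) are nonpositive, and

$$\Gamma=\max_{u\sim v}\frac{s_{uv}}{q_{uv}d_{uv}}.\tag{5}$$

**THEOREM 3.1 (TRANSFER).** *Consider a geometric chain on a convex partition of a log-concave measure $\mu$.*

*(i) In all cases*

$$\frac1\rho\le9\,\Gamma\big(C_{LS}(\mu)+4h^2\big),\qquad\frac1\lambda\le\frac92\,\Gamma\big(C_P(\mu)+4h^2\big).$$

*(ii) If $\mu$ is $\alpha$-strongly log-concave, then $1/\rho\le160\,\Gamma/\alpha$.*

*(iii) If $\mu$ is uniform on a polytope $K$ and the cells form a face-to-face triangulation, then $1/\rho\le153\,\Gamma\,C_{LS}(K)$ and $1/\lambda\le77\,\Gamma\,C_P(K)$.*

Let $X\sim\mu$, and let $Y$ be $X$ plus an independent $N(0,TI)$ vector. For a positive function $g$ define

$$\Lambda_T(g)=\mathrm{Ent}_\mu(g)-\mathrm{Ent}\big(\mathbb E[g(X)|Y]\big),\qquad I_t(g)=\int_{\mathbb R^n}\frac{|(w\nabla g)*\gamma_t|^2}{(wg)*\gamma_t}\,dy.$$

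Theorem 2.1 bounds the entropy loss $\Lambda_T$ from below. Our first lemma bounds it from above. No derivative of $w$ appears in $I_t$, so the boundary of $K$ will contribute nothing. The argument builds on the stochastic proofs of functional inequalities by Borell [5] and Lehec [18].

**LEMMA 3.1.** *Let $w$ be a log-concave density. Let $g$ be smooth on $\mathbb R^n$, with bounded gradient and with values between two positive constants. Then*

$$\Lambda_T(g)\le\frac12\int_0^TI_t(g)\,dt.$$

**Proof** By Appendix A.1 we may assume that $U$ is finite, smooth and convex on $\mathbb R^n$, and that $\nabla\log(w*\gamma_t)$ is Lipschitz uniformly in $t\ge0$. By homogeneity we may take $\nu=gw$ to be a probability density. Write $\nu_t=\nu*\gamma_t$ and $w_t=w*\gamma_t$.

Start a Brownian motion from a point with law $\nu$, run it for time $T$, and let $(Z_t)_{0\le t\le T}$ be its time reversal. Then $Z_t$ has density $\nu_{T-t}$, and $Z$ is Markov. In its natural filtration $\mathcal F_t$ it satisfies [11]

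$$dZ_t=b_t\,dt+dB_t,\qquad b_t=\nabla\log\nu_{T-t}(Z_t)=\mathbb E[\nabla\log\nu(Z_T)\mid\mathcal F_t],$$

where $B$ is a Brownian motion. Using the same $B$, let $Z'$ be the strong solution of

$$dZ'_t=b'_t\,dt+dB_t,\qquad b'_t=\nabla\log w_{T-t}(Z'_t),\qquad Z'_0=Z_0.$$

Both drifts are adapted and square integrable, because $\nabla U$ grows at most linearly and $\nabla\log g$ is bounded. Itô's formula and the heat equation give

$$\mathbb E[\log\nu(Z_T)-\log\nu_T(Z_0)]=\tfrac12\mathbb E\int_0^T|b_t|^2dt,$$

$$\mathbb E[\log w(Z'_T)-\log w_T(Z_0)]=\tfrac12\mathbb E\int_0^T|b'_t|^2dt.$$

Since $\Lambda_T(g)=\mathbb E\log(\nu/w)(Z_T)-\mathbb E\log(\nu_T/w_T)(Z_0)$, we obtain

$$\Lambda_T(g)=\mathbb E[U(Z_T)-U(Z'_T)]+\tfrac12\mathbb E\int_0^T\big(|b_t|^2-|b'_t|^2\big)dt.$$

Put $c_t=b_t-b'_t$, so that $Z_T-Z'_T=\int_0^Tc_t\,dt$. Convexity of $U$ gives

$$U(Z_T)-U(Z'_T)\le\int_0^T\langle\nabla U(Z_T),c_t\rangle\,dt.$$

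Also $\frac12(|b_t|^2-|b'_t|^2)=\langle b_t,c_t\rangle-\frac12|c_t|^2$. As $c_t$ is $\mathcal F_t$-measurable, we may replace $\nabla U(Z_T)$ by its conditional expectation. Thus

$$\Lambda_T(g)\le\mathbb E\int_0^T\Big(\langle M_t,c_t\rangle-\tfrac12|c_t|^2\Big)dt\le\tfrac12\int_0^T\mathbb E|M_t|^2dt,$$

where

$$M_t=b_t+\mathbb E[\nabla U(Z_T)\mid\mathcal F_t]=\mathbb E[\nabla\log g(Z_T)\mid Z_t]=\frac{(w\nabla g)*\gamma_{T-t}}{\nu_{T-t}}(Z_t).$$

Finally $\mathbb E|M_t|^2=I_{T-t}(g)$. □

The second lemma concerns a single wall. Its first step is McCann's transport proof of the Prékopa–Leindler inequality [19]. Wasserstein distances between parallel sections also appear in the work of Eldan and Klartag [10].

**LEMMA 3.2.** *Let $u\sim v$ and $w_u=w\mathbf 1_{P_u}$. With the convention $24/0=\infty$,*

$$\int_0^T\!\!\int_{\mathbb R^n}\frac{(\sigma_{uv}*\gamma_t)^2}{w_u*\gamma_t}\,dy\,dt\le\frac94\,\frac{s_{uv}}{d_{uv}}\Big(T+\min\Big\{2h_{uv}\sqrt T,\ \frac{24}\alpha\Big\}\Big).$$

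**Proof** We drop the subscripts $uv$. Let $H_r$ be the hyperplane parallel to the wall at distance $r$ on the side of $P_u$, and let $m(r)=\int_{H_r}w_u$. By Prékopa's theorem $m$ is log-concave, and its barycenter is $d$. Theorem 2.2 gives $m(d)\ge m(0)/e\ge s/e$.

Identify the hyperplanes $H_r$ by orthogonal projection. Let $S$ be the map of Theorem 2.3 from $\sigma/s$ to the density $w_u/m(d)$ on $H_d$. Put $\Delta(x)=Sx-x\in\mathbb R^n$ and $\delta=|\Delta|$. Then $\int\delta\,d\sigma\le sh$.

For $0<\theta<1$ the map $S_\theta x=x+\theta\Delta(x)$ sends almost all of the wall into $P_u\cap H_{\theta d}$. It is injective because $S$ is monotone, and $\det\nabla S_\theta\ge(\det\nabla S)^\theta$ by the arithmetic-geometric mean inequality. Moreover $w(Sx)\det\nabla S(x)=w(x)m(d)/s\ge w(x)/e$. Hence

$$\begin{aligned}w(S_\theta x)\det\nabla S_\theta(x)&\ge e^{\alpha\theta(1-\theta)\delta^2/2}\,w(x)^{1-\theta}\big(w(Sx)\det\nabla S(x)\big)^\theta\\&\ge e^{-\theta+\alpha\theta(1-\theta)\delta^2/2}\,w(x).\end{aligned}$$

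Apply the area formula on each $H_{\theta d}$ and integrate over $\theta$. This gives

$$w_u*\gamma_t(y)\ge d\int\gamma_t(y-x)R(x,y)\,d\sigma(x),$$

where

$$R(x,y)=\int_0^1\exp\Big(-\theta+\frac{\alpha\theta(1-\theta)\delta^2}2+\frac{\theta\langle\Delta,y-x\rangle}t-\frac{\theta^2\delta^2}{2t}\Big)d\theta.$$

By Cauchy–Schwarz,

$$\frac{(\sigma*\gamma_t(y))^2}{w_u*\gamma_t(y)}\le\frac1d\int\frac{\gamma_t(y-x)}{R(x,y)}\,d\sigma(x).\tag{6}$$

Fix $x$, and let $a=\min\{1,\sqrt t/\delta\}$. Restrict the integral defining $R$ to $[0,a]$ and apply Jensen's inequality. The mean of $\theta(1-\theta)/2$ on this interval is at least $a/12$, so

$$\frac1{R(x,y)}\le\frac1a\exp\Big(\frac a2-\frac{\alpha a\delta^2}{12}-\frac{a\langle\Delta,y-x\rangle}{2t}+\frac{a^2\delta^2}{6t}\Big).$$

Integrating against $\gamma_t(y-x)\,dy$ replaces the third term in the exponent by $a^2\delta^2/(8t)$. Since $a^2\delta^2\le t$ and $e^{1/2+1/8+1/6}<9/4$,

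$$\int\frac{\gamma_t(y-x)}{R(x,y)}\,dy\le\frac9{4a}\,e^{-\alpha a\delta^2/12}\le\frac94\Big(1+\frac\delta{\sqrt t}\,e^{-\alpha\delta\sqrt t/12}\Big).$$

The integral of the last bracket over $0<t<T$ is at most $T+\min\{2\delta\sqrt T,24/\alpha\}$. Integrate against $\sigma$ and use (6). □

**Proof of Theorem 3.1** Let $f>0$ on $V$, and let $g$ equal $g_v=f_v^2$ on $P_v$. By the divergence theorem, the distributional gradient of $g$ inside $K$ is a measure on the walls. Assign each wall to the side on which $g$ is larger. Then

$$w\nabla g=-\sum_u\sum_{v\sim u}(g_u-g_v)_+\,\mathbf n_{uv}\,\sigma_{uv},\qquad wg=\sum_ug_uw_u.$$

These formulas define $I_t(g)$. Use the inequality $|\sum_u y_u|^2/\sum_uz_u\le\sum_u|y_u|^2/z_u$, then (3), and then $(g_u-g_v)_+^2\le4g_u(f_u-f_v)_+^2$. We get

$$\begin{aligned}I_t(g)&\le\sum_u\int\frac{\big|\sum_{v\sim u}(g_u-g_v)_+(\sigma_{uv}*\gamma_t)\,\mathbf n_{uv}\big|^2}{g_u\,(w_u*\gamma_t)}\,dy\\&\le4\Gamma\sum_u\sum_{v\sim u}q_{uv}(f_u-f_v)_+^2\,\frac{d_{uv}}{s_{uv}}\int\frac{(\sigma_{uv}*\gamma_t)^2}{w_u*\gamma_t}\,dy.\end{aligned}$$

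Lemma 3.2 now yields

$$\frac12\int_0^TI_t(g)\,dt\le\frac92\,\Gamma\Big(T+\min\Big\{2h\sqrt T,\frac{24}\alpha\Big\}\Big)\mathcal E(f,f).\tag{7}$$

We combine (7) with Lemma 3.1, smoothing $g$ as in Appendix A.2, and obtain

$$\Lambda_T(g)\le\frac92\,\Gamma\Big(T+\min\Big\{2h\sqrt T,\frac{24}\alpha\Big\}\Big)\mathcal E(f,f).\tag{8}$$

On the other hand, Theorem 2.1 gives $\mathrm{Ent}_\pi(f^2)\le(1+C_{LS}/T)\,\Lambda_T(g)$. Positive $f$ suffice for bounding $\rho$, since we may replace $f$ by $|f|+\epsilon$ and let $\epsilon\to0$.

For (i) take $T=4h^2$. The right side of (8) is at most $9\Gamma T\,\mathcal E(f,f)$, which gives the bound on $\rho$. Next put $f=1+\epsilon\phi$ in (8), regard $\phi$ as a step function, and compare terms of order $\epsilon^2$:

$$2\,\mathrm{Var}_\pi(\phi)-2\,\mathrm{Var}\big(\mathbb E[\phi(X)|Y]\big)\le9\Gamma T\,\mathcal E(\phi,\phi).$$

The variance part of Theorem 2.1 gives the bound on $\lambda$.

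For (ii) take $T=5/\alpha$ and use $C_{LS}\le1/\alpha$. The resulting constant is $\frac65\cdot\frac92\cdot29<160$.

For (iii), shrink a wall toward the opposite vertex of its simplex by the ratio $n/(n+1)$. This carries it onto the parallel section through the barycenter, so

$$h_{uv}\le\frac{\mathrm{diam}\,P_u}{n+1}.\tag{9}$$

By (2), $4h^2\le16\|\mathrm{Cov}\,K\|\le16C_P\le16C_{LS}$. Substitute this in (i). □

### 3.2 Rapid Mixing

We first specialize to the setting of [22]. Let $K\subset\mathbb R^n$ be a convex polytope, triangulated face-to-face by simplices of equal volume. Suppose the chain is lazy and crosses each wall with probability $p$. Let $\ell_{uv}$ be the barycentric coordinate of $P_u$ that vanishes on $F_{uv}$, extended to an affine function on $\mathbb R^n$.

**THEOREM 3.2.** *For such a chain put $G=\max_u\|\sum_{v\sim u}\nabla\ell_{uv}\nabla\ell_{uv}^T\|$. Then*

$$\frac1\rho\le\frac{153\,n(n+1)\,G\,C_{LS}(K)}p,\qquad\tau=O\Big(\frac{n^2G\,C_{LS}(K)}p\,\log\log(e|V|)\Big).$$

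*If $\Sigma_u$ is the covariance matrix of $(\ell_{uv}(X))_{v\sim u}$ for $X$ uniform in $K$, then*

$$\frac1\lambda=O\Big(\frac{n^2}p\max_u\|\Sigma_u\|\Big).$$

**Proof** The height of $P_u$ over $F_{uv}$ is $1/|\nabla\ell_{uv}|$. Hence $s_{uv}=n\pi(u)|\nabla\ell_{uv}|$ and $1/d_{uv}=(n+1)|\nabla\ell_{uv}|$, so

$$\frac{s_{uv}}{q_{uv}d_{uv}}=\frac{n(n+1)}p\,|\nabla\ell_{uv}|^2.\tag{10}$$

By (4), $\Gamma\le n(n+1)G/p$, and Theorem 3.1(iii) gives the first two bounds. For the last, apply an affine map that makes $\mathrm{Cov}\,K=I$. This changes neither the chain nor $\Sigma_u$. Now $\Sigma_u$ is the Gram matrix of the vectors $\nabla\ell_{uv}$, so $G=\max_u\|\Sigma_u\|$. Also $C_P(K)=O(1)$ by Theorem 2.5. □

**Example 3.3 :** For the grid $[k]^n$ with $p=1/(4n)$, cut $(0,k)^n$ into unit cubes. The normal distribution function has Lipschitz constant less than $6^{-1/2}$, so $C_{LS}\le k^2/6$. Here $h=1/2$, and (5) gives $\Gamma=2/p$. Therefore $1/\rho\le(3k^2+18)/p$, the order known from tensorization and predicted by (1). The predicted mixing time $O(k^2n\log n)$ is classical.

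**Example 3.4 :** The Karzanov–Khachiyan chain on the linear extensions of an $n$-element poset has $p=1/(2(n-1))$. Its body is the order polytope

$$K=\{x\in(0,1)^n:\ x_i<x_j\text{ whenever }i\prec j\},$$

and its cells are given by the order of the coordinates. A standard Gaussian conditioned on these order relations is 1-strongly log-concave. Applying the normal distribution function to each coordinate maps it to the uniform measure on $K$. Thus every order polytope satisfies

$$C_{LS}(K)\le1/6.\tag{11}$$

The cells are non-obtuse and $|\nabla\ell_{uv}|^2=2$. From (5), (9) and (10) we get $\Gamma\le4n^3$ and $h^2\le1/n$, so

$$1/\rho\le6n^3+144n^2 .$$

Consequently $\tau=O(n^3\log n)$. Since $\Phi_g=1/(2n(n-1))$, both parts of (1) hold, and both have the right order for the antichain [25]. The order of $\rho$ can also be deduced from Wang's factorization [24] and the log-Sobolev inequality on a path.

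**Example 3.5 :** Take any convex partition of a 1-strongly log-concave measure, and let $\kappa=\max_u\|\sum_{v\sim u}\mathbf n_{uv}\mathbf n_{uv}^T\|$. Choose $q_{uv}$ to be a small constant multiple of $s_{uv}/\min\{d_{uv},d_{vu}\}$. Then Theorem 3.1(ii) reads

$$\mathrm{Ent}_\pi(f^2)\le160\,\kappa\sum_{\{u,v\}:\,u\sim v}\frac{s_{uv}}{\min\{d_{uv},d_{vu}\}}\,(f_u-f_v)^2.$$

For non-obtuse cells $\kappa$ may be replaced by 1. In particular, the inequality applies to the normal fan of any polytope. There $\pi$ is the law of the vertex that maximizes a Gaussian objective, and the sum runs over the edges of the polytope.

**Example 3.6 :** Let $X$ have density proportional to $e^{-|x|^2/2-\Psi(x)}$, where $\Psi$ is convex and $L$-Lipschitz in each coordinate. Consider heat-bath dynamics for the sign vector of $X$. The cells are the orthants.

Fix a wall of mass $s$, and let $m(r)$ be the mass of the parallel section at depth $r$ in either adjacent orthant. Then $m(r)e^{r^2/2+Lr}$ is nondecreasing. Since $\int_0^\infty e^{-r^2/2-Lr}dr\ge1/(L+1)$, both orthants have mass at least $s/(L+1)$. Hence $q\ge s/(2n(L+1))$. Moreover $d$ is at least the mean of the density proportional to $e^{-r^2/2-Lr}$ on $[0,\infty)$. That density is bounded by $L+1$, so $d\ge1/(2(L+1))$. By (5) and Theorem 3.1(ii),

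$$\rho\ge\frac1{640\,(L+1)^2\,n}.$$

For every fixed $L$ this is the optimal order $1/n$, with no weak dependence assumption. Related bounds under an upper bound on the Hessian of $\Psi$ follow from [1].

## 4. REFLECTION AND MATCHING BOUNDS ON ALCOVED POLYTOPES

Let $n\ge3$, and work in the space $\{x\in\mathbb R^n:\sum x_i=0\}$ of dimension $n-1$. The hyperplanes $x_i-x_j\in\mathbb Z$ cut it into congruent simplices called *alcoves*. Adjacent alcoves are mirror images. An *alcoved polytope* of type A is a convex union of finitely many alcoves [17]. Its *alcove walk* crosses each interior wall with probability $p=1/(2n)$.

Every alcove is congruent to $\{x_1\ge\dots\ge x_n\ge x_1-1\}$. Its barycentric coordinates $\ell_1,\dots,\ell_n$ can be indexed cyclically so that their gradients $r_i$ satisfy $|r_i|^2=2$ and $\langle r_i,r_{i\pm1}\rangle=-1$, with all other inner products zero. In particular alcoves are non-obtuse, and $\|\sum_ir_ir_i^T\|\le4$.

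This alcove is the one-to-one orthogonal projection of $\{1\ge x_1\ge\dots\ge x_{n-1}\ge x_n=0\}$, the order polytope of a chain. So its diameter is at most $\sqrt n$, and by (11) it has $C_{LS}\le1/6$.

### 4.1 A Converse

**THEOREM 4.1.** *For every alcoved polytope $K$ of type A with at least two alcoves, the alcove walk satisfies*

$$n^3+\frac1\rho=\Theta\big(n^3(1+C_{LS}(K))\big),\qquad n^3+\frac1\lambda=\Theta\big(n^3(1+C_P(K))\big).$$

*By Theorem 2.5, $C_P(K)$ may be replaced by $\|\mathrm{Cov}\,K\|$.*

**Proof** Equations (5), (9) and (10), in dimension $n-1$, give $\Gamma\le4n^3$ and $h^2\le1/n$. The upper bounds follow from Theorem 3.1(i).

For the lower bounds let $\varphi$ be Lipschitz on $K$. Write $\mathbb E_u$ for the average over $P_u$, and put $f_u=\mathbb E_u\varphi$. Suppose $F_{uv}$ is the facet $\ell_i=0$ of $P_u$. The orthogonal projection $x^0=x-\frac12\ell_i(x)r_i$ of a point $x\in P_u$ lies in this facet. Integrating by parts along lines in the direction $r_i$ gives

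$$a_{uv}:=\mathbb E_u[\varphi(x)-\varphi(x^0)]=\mathbb E_u\big[\min\{\ell_{i-1},\ell_{i+1}\}\,\langle\nabla\varphi,r_i\rangle\big].$$

By mirror symmetry $x^0$ has the same law from either side of the wall. Hence $f_u-f_v=a_{uv}-a_{vu}$. Since $\mathbb E_u[\ell_{i-1}\ell_{i+1}]=1/(n(n+1))$, Cauchy–Schwarz gives

$$\sum_{v\sim u}a_{uv}^2\le\frac4{n^2}\,\mathbb E_u|\nabla\varphi|^2.\tag{12}$$

It follows that $\mathcal E(f,f)\le4n^{-3}\int|\nabla\varphi|^2d\mu$. Splitting the variance of $\varphi$ into its parts within and between cells, we find

$$C_P(K)\le\frac16+\frac4{n^3\lambda}.\tag{13}$$

Now let $\varphi$ be 1-Lipschitz with mean zero, and let $0\le t\le n$. By (12), $t|f_u-f_v|\le4$ for $u\sim v$. Therefore

$$(e^{tf_u/2}-e^{tf_v/2})^2\le\frac{e^4t^2}2\big(a_{uv}^2e^{tf_u}+a_{vu}^2e^{tf_v}\big).$$

Summing with (12), and using the log-Sobolev inequality of the chain, gives

$$\mathrm{Ent}_\pi(e^{tf})\le\frac{e^4t^2}{n^3\rho}\,\mathbb E_\pi e^{tf}.$$

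As in Herbst's argument, this bounds the derivative of $t^{-1}\log\mathbb E_\pi e^{tf}$ by $e^4/(n^3\rho)$. The same argument within a cell gives $\mathbb E_ue^{t(\varphi-f_u)}\le e^{t^2/12}$. Thus, with $b=1+e^4/(n^3\rho)$,

$$\int e^{t\varphi}d\mu\le e^{bt^2}\qquad(0\le t\le n).\tag{14}$$

To handle larger $t$ we bound the diameter. Apply (14) at $t=n$ to an affine $\varphi$ with unit gradient and mean zero, and let $M$ be its maximum on the closure of $K$. Shrink $K$ by half toward a maximizer. The resulting set has measure at least $2^{-n}$, and $\varphi$ has mean $M/2$ on it. Jensen's inequality gives $2^{-n}e^{nM/2}\le e^{bn^2}$, so $M\le3bn$.

Hence $\mathrm{diam}\,K\le6bn$. For $t>n$, every 1-Lipschitz $\varphi$ of mean zero then satisfies $t\varphi\le6bt^2$ pointwise. So (14) holds for all $t\ge0$ with $6b$ in place of $b$, and Theorem 2.4 gives $C_{LS}(K)=O(b)$. □

### 4.2 Slow Mixing

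**THEOREM 4.2.** *For every even $n\ge10$ there is an alcove walk, with $p=1/(2n)$, for which*

$$\Phi_g=\frac1{3n(n-1)}\qquad\text{and}\qquad\frac1\lambda\ge\frac{n^3(n-8)}{192}.$$

*Thus $\rho=O(\Phi_g^2)$ and $\tau=\Omega(1/\Phi_g^2)$, and both parts of (1) fail.*

**Proof** Let $n=2k$. Define $K$ by requiring each of the $n-1$ differences

$$x_i-x_1\ \ (2\le i\le k),\qquad x_j-x_{k+1}\ \ (k+2\le j\le n),\qquad x_1-x_{k+1}$$

to lie in $[0,1]$. This parallelepiped is an alcoved polytope. Under its uniform measure the listed differences are independent and uniform on $[0,1]$.

Use the norm $\max_{i,j}|x_i-x_j|$. Every $x_i-x_j$ is a signed sum of at most three listed differences, and some need three, so $D=3$. Every unit normal of every alcove has the same dual norm $1/\sqrt2$, so the chain is geometrically constructible in the sense of [22]. The ratio of wall area to cell volume is $\sqrt2(n-1)$. Hence $A=n-1$, which gives the stated $\Phi_g$.

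Let $\varphi=\sum_{i\le k}x_i-\sum_{j>k}x_j$. Then $|\nabla\varphi|^2=n$. When $\varphi$ is written in terms of the listed differences, $x_1-x_{k+1}$ has coefficient $k$. So $\mathrm{Var}(\varphi)\ge k^2/12$ and $C_P(K)\ge n/48$. Now apply (13). □

## 5. CONCLUDING REMARKS

### 5.1 Observations

Theorem 4.2 shows that the bounds $\tau=O(1/\Phi_g^2)$ and $\rho=\Omega(\Phi_g^2)$ of [22] are attained within their class. The failure of (1) does not come from an unusual norm. In the coordinates given by the listed differences $K$ is the unit cube, and the $\ell_\infty$ norm yields the same $\Phi_g$.

There are nevertheless general conditions under which the prediction is right. In the setting of Theorem 3.2, suppose that the simplices are non-obtuse and that $\Phi_g$ is computed in the Euclidean norm. Then $\Gamma=O(A^2/p)$ by (5) and (10). Also $C_{LS}(K)=O(D^2)$, because the uniform measure is a bounded perturbation of a Gaussian of variance $D^2$ restricted to $K$. Hence $\rho=\Omega(\Phi_g^2/p)$.

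For an arbitrary norm, let $W$ be the largest range of any $\ell_{uv}$ on $K$. Then $AD\ge nW$, so Theorem 3.2 gives $\lambda=\Omega(\Phi_g^2/p)$ whenever $\max_u\|\Sigma_u\|=O(W^2)$. In general one has only $\|\Sigma_u\|=O(nW^2)$. For the spectral gap, then, the extra factor can be needed only when the barycentric coordinates of some cell are strongly correlated across the body.

### 5.2 Problems

**Problem 1 :** Does $1/\rho=O(\Gamma\,C_{LS}(\mu))$ hold for every convex partition of every log-concave measure? We have removed $h$ only in the situations of Theorem 3.1(ii) and (iii).

**Problem 2 :** The time scale $\Gamma$ is set by the worst cell. Under what conditions can this maximum be replaced by an average?

## APPENDIX

**A.1 Smoothing the measure in Lemma 3.1.** Replace $w$ by $w*\gamma_\epsilon$. This density is smooth, positive and log-concave, and for every $t\ge0$

$$0\preceq-\nabla^2\log(w*\gamma_{\epsilon+t})\preceq\epsilon^{-1}I.$$

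It converges to $w$ in $L^1$ as $\epsilon\to0$. It therefore suffices to show that, for fixed $g$, both sides of the lemma are continuous in $w\in L^1$.

The functions $w*\gamma_t$, $(wg)*\gamma_t$ and $(w\nabla g)*\gamma_t$ depend continuously on $w$ in $L^1$, uniformly in $t$. The integrands built from them are $|a|^2/b$ and $b\log(b/c)$. By the assumptions on $g$, these are evaluated on cones $|a|\le Mb$ and $c/M\le b\le Mc$ with $M$ fixed, where both functions are Lipschitz. The remaining term $\int wg\log g$ is a bounded linear functional of $w$. □

**A.2 From (7) to (8).** Extend the step function $g$ by the value 1 outside $K$. Fix a smooth probability density $\eta$ with compact support in $K$. For $z$ in that support, the homothety $A_zx=(1-\epsilon)x+\epsilon z$ maps $K$ into itself. Put

$$g^z=g\circ A_z,\qquad g^\epsilon=\int g^z\,\eta(z)\,dz.$$

The function $g^\epsilon$ is a rescaled mollification of $g$, so it satisfies the hypotheses of Lemma 3.1. It converges boundedly to $g$ at every interior point of every cell. Hence $\Lambda_T(g^\epsilon)\to\Lambda_T(g)$.

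Inside $K$, the gradient of $g^\epsilon$ is the average of the distributional gradients of the $g^z$. Lemma 3.1 and Cauchy–Schwarz therefore give

$$\Lambda_T(g^\epsilon)\le\frac12\int_0^TI_t(g^\epsilon)\,dt\le\sup_z\ \frac12\int_0^TI_t(g^z)\,dt.$$

For small $\epsilon$, the function $g^z$ takes the value $f_v^2$ on the cell $K\cap A_z^{-1}P_v$ of a convex partition with the same adjacencies and normals as the original. The derivation of (7) uses the $q_{uv}$ only as symmetric positive weights satisfying (3). So it applies to $g^z$ with the original $q_{uv}$, provided $\Gamma$ and $h$ are computed from the new cells. It remains to check that the new $s_{uv}$, $d_{uv}$ and $h_{uv}$ converge to the old ones, uniformly in $z$.

Take any sequence of pairs $(\epsilon,z)$ with $\epsilon\to0$. Apply the homothety $A_z$, whose ratio tends to 1. We are then measuring the original cells and walls with the weight $w\circ A_z^{-1}$. These weights converge to $w$ locally uniformly on $K$. They have a common majorant $Ce^{-c|x|}$, because $w$ is an integrable log-concave function. By dominated convergence, the cell masses and barycenters converge, and the wall measures converge together with their second moments.

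The limiting section through a barycenter meets the interior of its cell, so it meets the boundary of that cell in a set of zero $(n-1)$-dimensional measure. Dominated convergence thus applies to the moving sections as well. Weak convergence together with convergence of second moments implies convergence in $W_2$. Hence $s_{uv}$, $d_{uv}$ and $h_{uv}$ all converge, and so does the constant $\Gamma$ in (3). Letting $\epsilon\to0$ proves (8). □
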